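# Generative demixing without a mixing matrix: A computational staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for demixing with generative neural networks rely on a random matrix that puts the sources in general position. We remove that matrix. One observes the plain sum of $s$ outputs of a single wide, deep network with random weights, at random latent codes in $\{\pm1\}^k$, and must find every code. At a fixed signal-to-noise ratio, we determine the required output dimension $n$ up to factors $k^{o(1)}$. With unlimited computation, the threshold is $n=sk$. A polynomial-time algorithm succeeds above $sk$ when $s\le k^{2/3}$, above $s^{5/2}$ when $k^{2/3}\le s\le k$, and above $sk^{t/2}$ when $k^{(t-1)/2}\ll s\ll k^{t/2}$ for an integer $t\ge3$. We prove matching lower bounds for polynomial estimators of degree up to a small power of $k$. With independent mixing matrices, by contrast, a linear method succeeds above $sk$ throughout. Thus the mixing matrix changes the computational threshold and leaves the statistical one fixed.

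## 1 Introduction

A generative neural network (GNN) maps a short latent code to a long signal, and its range can serve as a prior in inverse problems [6]. Berk [4] showed that two signals in the ranges of Lipschitz generators can be recovered from their sum, provided one of them is first multiplied by a subgaussian matrix. The theory of convex demixing likewise places the sources in random relative position [18]. When all sources pass through the same matrix, the argument of [4] recovers only their sum. That paper ends by asking what happens without the mixing matrix, what happens for networks with random weights, and whether its recovery algorithm converges.

Separation with a shared generator has been demonstrated in experiments [15, 19]. For a single source and a generator with random weights, several inverse problems are tractable at essentially their statistical limits [2, 12, 13]. For many sources less is known. If the output layer is a Gaussian ReLU layer, its rows can be read as samples and the mixture as a positive combination of ReLUs. Recent learning algorithms then apply once the number of outputs is a sufficiently large polynomial [11, 25]. To our knowledge, the correct polynomial has not been identified for any deep random generator. A gap between statistical and computational limits has been suggested, on the basis of statistical physics and simulation, for the related problem of learning wide networks [3].

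Here we treat the unmixed problem for one random generator and polynomially many sources. Let $G:\{\pm1\}^k\to\mathbb R^n$ be a wide random generator, as defined in §2. Let $u_1,\dots,u_s$ be independent uniform codes, and observe

$$
b=\sum_{i=1}^sG(u_i)+\sigma\eta,\qquad \eta\sim\mathcal N(0,I_n). \tag{1}
$$

The task is to output the set $\{u_1,\dots,u_s\}$. We let $k\to\infty$, with $n,\sigma\le k^{O(1)}$ and

$$
s=k^{\alpha+o(1)},\qquad \frac{n}{s+\sigma^2}=k^{\beta+o(1)},\qquad \alpha\ge0,\ \beta>0 .
$$

Call the model *noisy* if $\sigma^2\ge s\,k^{-o(1)}$. Each coordinate of the sum has variance of order $s$, so this includes every fixed signal-to-noise ratio. In the noisy model, the statistical threshold is $\beta=1$ (Proposition 1). Our main result is that the computational threshold is

$$
\beta^*(\alpha)=\begin{cases}1,&0\le\alpha\le 2/3,\\ 3\alpha/2,&2/3\le\alpha\le1,\\ \lceil2\alpha\rceil/2,&\alpha>1.\end{cases}
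$$

Above this curve, away from its jumps, a polynomial-time algorithm recovers all codes exactly, with or without noise (Theorem 5). Between $\beta=1$ and the curve, polynomials of degree $k^\delta$ fail in the noisy model (Theorem 9). The latter is an unconditional theorem about polynomial estimators. It is the customary evidence for computational hardness [21], but it is not a proof against all algorithms, and the heuristic has known exceptions [9].

The shape of the curve has a simple explanation. The mixture carries a noisy copy of each tensor $\sum_iu_i^{\otimes t}$. For efficient methods, order $t$ is hidden by noise when $\beta<t/2$, and by the other sources when $\alpha>t/2$. One needs an order that escapes both, which gives the staircase. Order two is special: it reveals the span of the sources but cannot resolve a rotation within it. One must then use order three in dimension $s$, which gives the exponent $3\alpha/2$.

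Each obstruction is known in isolation. The first is the threshold for tensor PCA [14, 16]. The second is the threshold for noiseless tensor decomposition [17, 24]. The closest work is Wein's [24], which locates the latter threshold for low-degree polynomials when one component is slightly larger than the others. Our problem has both obstructions, in all orders at once. Our algorithm uses tensor networks on expanders, an idea from [24], followed by the spectral method of [17, 20].

The main new tool is the lower bound. In the range $k^{2/3}\ll s\ll k$, the second-order signal is plainly visible, and the proof must show that it nevertheless does not suffice. We construct a dual certificate, in the sense of [22, 24], from an unbiased estimator in an exponential family. Writing that family in mixed coordinates [1] produces the cancellations we need.

**Motivation.** A transmitter can apply a mixing matrix. Simultaneous speakers or overlapping images are simply added, and they often follow the same model. Our results quantify the cost of this lack of labels. At the level of exponents, there is no cost up to $k^{2/3}$ sources, and beyond that point the cost is entirely computational.

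## 2 Background

**Definition (Wide random generator).** Fix $\kappa(x)=\sum_{t\ge0}c_tx^t$ with $c_0\ge0$, $c_t>0$ for $t\ge1$, and $\kappa(1)=1$. The coordinates of $G$ are independent centered Gaussian processes on $\{\pm1\}^k$ with covariance $\kappa(\langle u,v\rangle/k)$. The generator, codes and noise are independent.

This is the limit, as the hidden widths grow, of a fully connected Gaussian ReLU network with a linear output layer and a fixed number $L\ge2$ of hidden layers. In that case $\kappa$ is the $L$-fold composition of

$$
\kappa_1(x)=\pi^{-1}\big(\sqrt{1-x^2}+x(\pi-\arccos x)\big).
$$

The coefficients of $\kappa_1$ are nonnegative, and its linear and even coefficients are positive. Hence every coefficient of $\kappa$ is positive.

**Theorem ([10]).** *For such a network, with the standard variance-preserving scaling, fix two inputs $u,v$ and a small $\varepsilon>0$. If the hidden widths exceed $C_L\varepsilon^{-2}\log(2/\delta)$, then the covariance of an output coordinate at $u$ and $v$, given the hidden layers, is within $\varepsilon$ of $\kappa(\langle u,v\rangle/k)$ with probability at least $1-\delta$.*

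For $f\subseteq[k]$, put $u^f=\prod_{a\in f}u_a$ and $S_f=\sum_iu_i^f$. Draw $t$ independent uniform elements of $[k]$, and let $P_t(f)$ be the probability that $f$ is the set of elements drawn an odd number of times. With $w_f=\sum_tc_tP_t(f)$ we have $\kappa(\langle u,v\rangle/k)=\sum_fw_fu^fv^f$. Therefore

$$
G(u)=\sum_f\sqrt{w_f}\,u^f\,W_f,\qquad W_f\overset{\text{iid}}\sim\mathcal N(0,I_n).
$$

The numbers $w_f$ sum to one and depend only on $|f|$. They satisfy

$$
w_f\le\binom k{|f|}^{-1}\le\Big(\frac{|f|}k\Big)^{|f|},\qquad
\sum_{f\supseteq J,\ |f|\le T}w_f\le\Big(\frac Tk\Big)^{|J|},\qquad
w_f\le2^{-\lfloor|f|/2\rfloor}. \tag{2}
$$

The first two bounds follow from symmetry. For the third, pair up elements of $f$ and condition on which draws land in each pair. Independently for each pair, its first element is drawn an odd number of times with probability at most $1/2$.

We use two further results.

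**Theorem ([23, Theorem 1.5]).** *Let $N_j$ be $d_1\times d_2$ matrices with $\|\sum N_jN_j^T\|\le v$ and $\|\sum N_j^TN_j\|\le v$. For independent standard normal $\xi_j$,*
$$
\mathbb P\Big(\Big\|\sum_j\xi_jN_j\Big\|\ge x\Big)\le(d_1+d_2)e^{-x^2/2v}.
$$

**Theorem ([7, 8]).** *For $t\ge3$ there is $\iota>0$ such that, for every $g_0$, there are arbitrarily large $t$-regular graphs of girth greater than $g_0$ in which every set $U$ of at most half the vertices has at least $\iota|U|$ outgoing edges.*

Indeed, a random regular graph has this expansion with probability tending to one, and this girth with probability bounded away from zero.

Algorithms may evaluate $G$, know $s,\sigma,\kappa$, and use real arithmetic. Constants $c,C>0$ may depend on fixed parameters but not on $k$, which is always taken sufficiently large. Tensor norms are Frobenius norms unless stated otherwise.

### 2.1 Two benchmarks

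#### 2.1.1 Unlimited computation

**Proposition 1.** *If $\beta>1$, some estimator recovers $\{u_1,\dots,u_s\}$ with probability $1-o(1)$. If $\beta<1$ and the model is noisy, every estimator succeeds with probability $o(1)$.*

The proof is in §A.6.

#### 2.1.2 Independent mixing matrices

Suppose instead that each source has its own Gaussian output layer. Then $b=\sum_iG^{(i)}(u_i)+\sigma\eta$, with independent generators. Subtract the known means to obtain $b'=b-\sqrt{w_\emptyset}\sum_iW^{(i)}_\emptyset$, whose coordinates have variance

$$
V_0=\sigma^2+(1-w_\emptyset)s\asymp\sigma^2+s .
$$

Given the codes and $b'$, the variable $\langle W^{(i)}_{\{a\}},b'\rangle/\|b'\|$ is normal. Its variance is at most one, and its mean is $u_{i,a}\sqrt{w_{\{a\}}}\,\|b'\|/V_0$. With high probability this mean has magnitude $k^{(\beta-1)/2+o(1)}$. Taking signs therefore recovers every code when $\beta>1$, for every $\alpha$.

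## 3 Efficient demixing

Write $\bar u=u/\sqrt k$. In the *tensor model* of order $Q$ one observes

$$
Y_t=\mu\Big(\sum_{i=1}^s\bar u_i^{\otimes t}+\tau Z_t\Big),\qquad 2\le t\le Q .
$$

The entries of the $Z_t$ are independent standard normal variables. The scale $\mu$ is deterministic and unknown, with $|\mu-1|\le k^{-1/4}$. Entries in which every index occurs an even number of times are withheld; we never use them. Throughout, $\tau^2\le C(s+\sigma^2)/n=k^{-\beta+o(1)}$.

The first lemma reduces (1) to this model.

**Lemma 2.** *Suppose $\beta>1$ and fix $Q$. There are constants $A,C$ such that any algorithm recovering the codes in the tensor model, with failure probability at most $k^{-A}$, yields one recovering them in (1) with probability $1-o(1)$. The conversion takes polynomial time and evaluates $G$ only at independent uniform points.*

The second lemma builds an accurate tensor of high order from noisy tensors of low order. Given disjoint *blocks* $I_1,I_2,\ldots\subseteq[k]$ of common size $m\ge ck$, define the unit vectors $a_i^e=u_i|_{I_e}/\sqrt m$.

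**Lemma 3.** *Suppose $\beta>\beta^*(\alpha)$ and $\alpha\notin\{3/2,2,5/2,\dots\}$. There is $\varepsilon>0$ such that the following holds for arbitrarily large fixed $q$. Given a sufficiently large constant number of blocks, there is a tensor $N$ with*

$$
\mathbb E\Big\|N-\mu'\sum_{i=1}^sa_i^1\otimes\cdots\otimes a_i^q\Big\|^2\le Cs\,k^{-\varepsilon},
$$

*where $\mu'$ is a fixed power of $\mu$. It is an explicit polynomial of bounded degree in entries of $Y_2$ and $Y_t$, $t=\max\{3,\lceil2\alpha\rceil\}$, whose indices lie in the blocks.*

The third lemma turns a rough list into the exact answer. Fix a positive integer $p>3\alpha$, and take $Q=4p+5$.

**Lemma 4.** *Suppose $\beta>1$ and fix $\theta\in(0,1)$. We are given $k^{O(1)}$ unit vectors, chosen without using $Z_{4p+3}$ or $Z_{4p+5}$. Suppose that for each $i$, some vector $v$ in the list satisfies*

$$
|\langle v,\bar u_i\rangle|\ge\theta,\qquad\max_{j\ne i}|\langle v,\bar u_j\rangle|\le\theta^2/2 .
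$$

*Then the codes can be recovered in polynomial time, except on an event of probability $e^{-k^c}$.*

Together these give the upper bound.

**Theorem 5 (Efficient demixing).** *Suppose $\beta>\beta^*(\alpha)$ and $\alpha\notin\{3/2,2,5/2,\dots\}$. The noise level $\sigma=0$ is allowed. There is a randomized polynomial-time algorithm that, given $b$ from (1), outputs $\{u_1,\dots,u_s\}$ with probability $1-o(1)$.*

**Corollary 6.** *Theorem 5 also holds for the finite Gaussian ReLU networks of §2, provided their hidden widths are at least $k^C$ for a sufficiently large constant $C$.*

The proofs are deferred to Appendix A.

## 4 The low-degree barrier

Since the sources are unlabelled, we ask for a symmetric statistic $S_g=\sum_iu_i^g$, where $|g|=q$ is fixed. Any demixing algorithm computes $S_g$ exactly. Up to scaling, these are also the quantities that Lemma 3 estimates with bounded-degree polynomials. The estimator $0$ has mean squared error $s$.

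Fix $t\ge2$. Call a nonempty set $f$ *low* if $|f|\le t$, and *high* otherwise. For $h=\sum_{f\ne\emptyset}h_fu^f$ and uniform $u$, put

$$
M_f(h)=\frac{\mathbb E[u^fe^{h}]}{\mathbb Ee^{h}},\qquad
z_f=\begin{cases}M_f(h),&f\text{ low},\\ h_f,&f\text{ high}.\end{cases}
$$

Since $z=h+O(h^2)$, the numbers $z_f$ are coordinates near $h=0$. Expand

$$
M_g=\Psi(z)=\sum_\gamma\psi_\gamma z^\gamma,
$$

where $\gamma$ ranges over multisets of nonempty subsets of $[k]$. Members of $\gamma$ are counted with multiplicity.

**Lemma 7.** *For an absolute constant $C$, $|\psi_\gamma|\le(C|\gamma|)^{|\gamma|}$. If $\psi_\gamma\ne0$, then the following hold.*

1. *The elements lying in an odd number of members of $\gamma$ are exactly those of $g$.*
2. *No nonempty collection of high members is disjoint from $g$ and from all remaining members.*
3. *Each high member $f$ is within Hamming distance $t$ of the $\mathbb F_2$-span of $g$ and the members different from $f$.*
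4. *If $t=2$, no element outside $g$ lies in exactly two members, both of them low.*

Property 4 is responsible for the exponent $3\alpha/2$.

Next we turn the expansion into a certificate. If $\gamma$ has low members $e_1,\dots,e_j$ and high members $f_1,\dots,f_l$, define

$$
A_\gamma=\Big(\frac{(s-j)!}{s!}\sum_{i_1,\dots,i_j\text{ distinct}}u_{i_1}^{e_1}\cdots u_{i_j}^{e_j}\Big)\cdot{:}\prod_{r=1}^l\frac{\sqrt{w_{f_r}}}{\sigma}\langle W_{f_r},\eta\rangle{:}\ .
$$

The colons denote the Wick product in $\eta$, with $G$ held fixed.

**Lemma 8.** *Let $\sigma>0$, $D\le s$ and $A=s\sum_{|\gamma|\le D}\psi_\gamma A_\gamma$. If $F$ is a polynomial of degree at most $D$, with coefficients depending arbitrarily on $G$, then*

$$
\mathbb E(F(b)-S_g)^2\ge s-\mathbb EA^2 .
$$

Bounding $\mathbb EA^2$ with Lemma 7 gives the lower bound.

**Theorem 9 (Low-degree barrier).** *Suppose the model is noisy, $\alpha>2/3$ and $\beta<\beta^*(\alpha)$. Fix an integer $q>\max\{2,2\alpha\}$. There is $\delta>0$ such that, for every $g$ of size $q$ and every polynomial $F$ of degree at most $k^\delta$, with coefficients depending arbitrarily on $G$,*

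$$
\mathbb E(F(b)-S_g)^2\ge(1-k^{-\delta})\,s .
$$

The proofs are deferred to Appendix B.

## 5 Conclusion

A single random generator can be demixed with no mixing matrix, at the statistical threshold that independent matrices would give. Efficient recovery reaches that threshold for up to $k^{2/3}$ sources. Beyond that point, our algorithm and the low-degree barrier meet along the curve $\beta^*$.

Several questions remain. Our results determine exponents only, and do not describe the transition at a jump of $\beta^*$. The lower bound uses noise and infinite hidden width, and both bounds use codes on the hypercube. We expect the same curve for Gaussian codes, but have not proved it. Finally, the running time in Theorem 5 is a large polynomial, and we have not analyzed the gradient method of [4]. It would be useful to know how much of the tractable region that method covers.

## A Proofs for §3

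### A.1 Auxiliary results

By Hoeffding's inequality, outside an event of probability $e^{-k^c}$ we have $|\langle\bar u_i,\bar u_j\rangle|\le k^{-1/3}$ for all $i\ne j$. The same holds for the vectors $a_i^e$ in each block. We call this property *incoherence*.

Since $sk^{-p/3}=o(1)$, tensor products of at least $p$ incoherent families have Gram matrix $I+o(1)$ in operator norm. Applying this to $\bar u_j^{\otimes p}$ gives

$$
\sum_j|\langle\bar u_j,v\rangle|^d\le1+o(1)\qquad\text{for all unit }v\text{ and all }d\ge2p. \tag{3}
$$

We also use Gaussian splitting. From one observation $x\sim\mathcal N(S,1/P)$, we can produce independent observations $\mathcal N(S,1/P_j)$ whenever $\sum_jP_j\le P$. To do so, add to $x\mathbf 1$ an independent centered normal vector with covariance $\operatorname{diag}(1/P_j)-\mathbf 1\mathbf 1^T/P$. This matrix is positive semidefinite by Cauchy–Schwarz.

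### A.2 Proof of Lemma 2

Put $b'=b-s\sqrt{w_\emptyset}W_\emptyset$. For $1\le|f|\le Q$, form

$$
X_f=\langle W_f,b'\rangle/\|b'\|+\xi_f ,
$$

with fresh standard normal $\xi_f$.

We have $\sqrt{w_f}W_f=\mathbb E_v[v^fG(v)]$, and $w_f\ge k^{-O(1)}$ for these $f$. Averaging over polynomially many uniform $v$ therefore approximates $X$ to Euclidean error $o(1)$ with high probability. Because of the fresh noise, this changes the joint law of $X$ and the codes by $o(1)$ in total variation. We may thus use the exact $X$.

Condition on the codes. Put

$$
x=(\sqrt{w_f}S_f)_{1\le|f|\le Q},\qquad V=\sigma^2+\sum_{f\ne\emptyset}w_fS_f^2 .
$$

Then $b'\sim\mathcal N(0,VI_n)$, and Gaussian conditioning gives

$$
X\mid b'\ \sim\ \mathcal N\big(\|b'\|x/V,\ 2I-xx^T/V\big).
$$

Let $\lambda^2=n/V_0$ and $\mu=\|b'\|/(\lambda V)$. As $\|x\|^2\le V$, this conditional density is at most $\sqrt2$ times that of $\mathcal N(\mu\lambda x,2I)$.

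Now $\mathbb EV=V_0$, and (2) gives

$$
\operatorname{Var}V=2s(s-1)\sum_{f\ne\emptyset}w_f^2\le2s^2/k .
$$

Since $n\ge k$, with probability $1-o(1)$ we have $|\mu-1|\le k^{-1/4}$ and $\lambda\|x\|\le2\sqrt n$. Rounding $\mu$ to a grid of spacing $1/(k\sqrt n)$ then changes $\mathcal N(\mu\lambda x,2I)$ by $o(1)$ in total variation. The grid has polynomial size. By a union bound, it suffices to achieve failure probability $k^{-A}$ when $X\sim\mathcal N(\mu\lambda x,2I)$ with $\mu$ deterministic.

In that model, $X_f$ is an observation of $\mu S_f$ with precision $\lambda^2w_f/2$. The tensor $Y_t$ has $k^tP_t(f)$ entries with mean $k^{-t/2}\mu S_f$. To give them all noise level $\tau_0$, we need total precision $\tau_0^{-2}\sum_{t=2}^QP_t(f)$. This is available if

$$
\tau_0^{-2}=\tfrac12\lambda^2\min_{2\le t\le Q}c_t .
$$

Gaussian splitting now produces the tensor model with $\tau=\tau_0/\mu$. ∎

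### A.3 Proof of Lemma 3

The polynomial $N$ will be homogeneous, so we may take $\mu=1$. Let $t=\max\{3,\lceil2\alpha\rceil\}$. Put $\rho=m$ if $\alpha\ge1$, and $\rho=\max\{s,k^{2/3}\}$ if $\alpha<1$. By hypothesis, there is $\varepsilon>0$, depending only on $\alpha,\beta$, with

$$
s\rho^{-t/2}\le k^{-\varepsilon},\qquad\tau^2\rho^{t/2}\le k^{-\varepsilon}. \tag{4}
$$

When $\alpha<1$, we also arrange that $s/m\le k^{-\varepsilon}$.

**The graph.** Fix a large integer $r$ and set $q=(t-2)r+2$. Take a $t$-regular expander from §2 with girth greater than $r$ and $q/\iota$. Delete the vertices of a path on $r$ vertices. The $q$ edges that left the path retain one endpoint; call them *legs*. Let $\Gamma$ be the result, chosen to have at least $r(1+q/(2\varepsilon))$ vertices.

For a vertex set $U$, let $\partial U$ be the number of edges and legs with exactly one endpoint in $U$. We claim that

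$$
\partial U\ge t\ \text{ if }U\ne\emptyset,\qquad\partial U\ge q\ \text{ if }|U|\ge r. \tag{5}
$$

Suppose $\partial U<q$. In the original graph, the smaller of $U$ and its complement has fewer than $q/\iota$ vertices, so it spans a forest. A forest on $j\ge1$ vertices has at least $(t-2)j+2$ outgoing edges. The complement has at least $r$ vertices, so it cannot be the smaller set. Applying the forest bound to $U$ proves (5).

**Patterns.** On any graph with $q$ legs, a *pattern* is a partition of the vertices into *clusters* and single *noisy* vertices. It is trivial if it consists of one cluster.

Suppose a pattern has $j$ clusters and $l$ noisy vertices. Let $e_0$ count the edges and legs all of whose endpoints are noisy. Let $e_1$ count the edges joining different clusters. Define

$$
\omega(x)=s^j\tau^{2l}x^{e_0-e_1}
=x^{q/2}\prod_{\text{clusters }U}s\,x^{-\partial U/2}\prod_{\text{noisy }v}\tau^2x^{\deg(v)/2}. \tag{6}
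$$

Degrees include legs, and the second equality is checked one edge or leg at a time.

Every nontrivial pattern on $\Gamma$ satisfies

$$
\omega(\rho)\le s\,k^{-\varepsilon}. \tag{7}
$$

Indeed, by (4) and (5), each factor in the two products is at most $k^{-\varepsilon}$. If some cluster has at least $r$ vertices, its factor times $\rho^{q/2}$ is at most $s$, and there is another factor. Otherwise, there are at least $1+q/(2\varepsilon)$ factors.

**The estimator.** If $\alpha\ge1$, let $\Gamma'=\Gamma$. If $\alpha<1$, obtain $\Gamma'$ by inserting $\lceil1/\varepsilon\rceil$ vertices of degree two into every edge and leg.

Give each edge and leg of $\Gamma'$ its own block, using $I_1,\dots,I_q$ for the legs. At a vertex $v$, place the subtensor of $Y_{\deg v}$ indexed by the incident blocks, multiplied by $(k/m)^{\deg(v)/2}$. This equals

$$
\sum_i\bigotimes_{e\ni v}a_i^e+\tau_vZ_v,\qquad\tau_v\le C\tau .
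$$

Different vertices use different entries, so the standard Gaussian tensors $Z_v$ are independent. Let $N$ be the contraction of these tensors along all edges.

Expand $N=\sum_\ell N_\ell$, where the labelling $\ell$ selects a source or the noise at each vertex. Since $\|a_i^e\|=1$, the constant source labellings sum exactly to $\sum_ia_i^1\otimes\cdots\otimes a_i^q$. Every other labelling defines a nontrivial pattern, whose clusters are the maximal connected sets with a common source label.

The quantity $\mathbb E\langle N_\ell,N_{\ell'}\rangle$ vanishes unless $\ell$ and $\ell'$ have the same noisy vertices. In that case it is $\prod_{\text{noisy}}\tau_v^2$ times a product over edges and legs, because the blocks are independent. The factors are as follows.

- If all endpoints are noisy, the factor is $m$.
- If exactly one endpoint $v$ carries a source, the factor is $\mathbf 1\{\ell(v)=\ell'(v)\}$.
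- If the endpoints carry $i,j$ under $\ell$ and $i',j'$ under $\ell'$, the factor is $\mathbb E\langle a_i^e,a_j^e\rangle\langle a_{i'}^e,a_{j'}^e\rangle$. This is $1$ if $i=j$ and $i'=j'$. It is $1/m$ if $i\ne j$ and $\{i,j\}=\{i',j'\}$. Otherwise it is zero.

A nonzero term therefore requires $\ell'$ to have the same clusters as $\ell$. Every cluster has a boundary edge or leg, so $\ell'$ can use only labels used by $\ell$. This leaves boundedly many $\ell'$ for each $\ell$. Hence

$$
\mathbb E\Big\|N-\sum_ia_i^1\otimes\cdots\otimes a_i^q\Big\|^2\le C\max\omega(m),
$$

where the maximum is over nontrivial patterns on $\Gamma'$. For $\alpha\ge1$, (7) finishes the proof.

**The case $\alpha<1$.** A pattern on $\Gamma'$ induces one on $\Gamma$. Denote its weight and edge counts by $\bar\omega,\bar e_0,\bar e_1$. Call a part *minor* if it contains no vertex of $\Gamma$.

A cluster that is not minor has boundary at least that of the cluster it induces. Thus $m^{q/2}$ times the factors of the non-minor parts in (6) is at most $\bar\omega(m)$. A minor cluster contributes $s/m$, and a minor noisy vertex contributes $\tau^2m$. Both are at most $k^{-\varepsilon}$, using $\rho^{3/2}\ge k$ for the latter.

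If the induced pattern is trivial, there is a minor part, and so $\omega(m)\le sk^{-\varepsilon}$.

Otherwise, consider an edge or leg counted by $\bar e_0$. Its inserted vertices all belong to minor parts. Either they include a cluster, or all $\lceil1/\varepsilon\rceil$ of them are noisy. Their total contribution is therefore at most $\max\{s/m,1/k\}\le\rho/m$. As $\rho\le m$,

$$
\omega(m)\le\bar\omega(m)(\rho/m)^{\bar e_0}=\bar\omega(\rho)(\rho/m)^{\bar e_1}\le\bar\omega(\rho).
$$

Now apply (7). ∎

### A.4 Proof of Lemma 4

Assume incoherence, and define $R_d(v)=\sqrt k\,Y_{2d+1}(v^{\otimes2d},\cdot)$. For a unit vector $v$ independent of $Z_{2d+1}$,

$$
R_d(v)=\sum_j\langle\bar u_j,v\rangle^{2d}u_j+o(1)\qquad\text{in }\ell_\infty, \tag{8}
$$

except with probability $e^{-k^c}$. Indeed, the noise coordinates have variance $O(k\tau^2)\le k^{-c}$. A union bound covers any polynomial list.

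First replace each $v$ by $\operatorname{sign}R_d(v)$, with $d=2p+1$. If $v$ satisfies the hypothesis for source $i$, the coefficient of $u_i$ in (8) is at least $\theta^{2d}$. By (3), the other coefficients sum to at most $(1+o(1))(\theta^2/2)^d$. Hence the new list contains every source.

Next keep a sign vector $y$ only if $\|R_d(\bar y)-y\|_\infty\le1/4$, with $d=2p+2$. Every source passes, by (3) and (8).

Suppose $y$ passes, and put $x_j=|\langle\bar u_j,\bar y\rangle|^d$. Then $\sum x_j^2\ge3/4-o(1)$ and $\sum x_j\le1+o(1)$. So some $x_i\ge3/4-o(1)$, while $\sum_{j\ne i}x_j^2\le1/16+o(1)$. The signs of (8) are therefore those of $u_i$, and $y=u_i$. ∎

### A.5 Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* By Lemma 2 we may work in the tensor model. Apply Lemma 3 with $q\ge3p$, and divide the legs into three groups of size at least $p$. The target tensor becomes

$$
T=\mu'\sum_ix_i\otimes y_i\otimes z_i ,
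$$

where $x_i$ has first factor $a_i^1$. Under incoherence, each of the three families has Gram matrix $I+o(1)$. Hence the flattenings $1|23$ and $2|13$ of $T$ have operator norm at most $2$.

Clip the singular values of the first flattening of $N$ at $2$, and then those of the second. Call the result $\tilde N$. Each step projects onto a convex set containing $T$, so $\|\tilde N-T\|\le\|N-T\|$. The second step applies a contraction to the second factor, so both flattenings of $\tilde N$ have norm at most $2$.

Call $i$ *good* if these blocks are incoherent and $\|(\tilde N-T)(\cdot,\cdot,z_i)\|\le k^{-\varepsilon/4}$. Under incoherence,

$$
\sum_i\|(\tilde N-T)(\cdot,\cdot,z_i)\|^2\le2\|N-T\|^2 .
$$

The sources are exchangeable. By Lemma 3 and Markov's inequality, each is good with probability at least $1-Ck^{-\varepsilon/2}$.

Repeat the construction on $R$ disjoint families of blocks. These repetitions use independent coordinates and independent noise. For a large constant $R$, every source is good in some repetition, except with probability $k^{-A-1}$.

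Fix a repetition in which $i$ is good. Then $\tilde N(\cdot,\cdot,z_i)=x_iy_i^T+o(1)$ in operator norm. Draw a standard normal vector $\xi$, and write $\xi=\xi_0z_i+\xi'$ with $\xi'\perp z_i$. By the matrix Gaussian bound of §2 with $v=4$,

$$
\|\tilde N(\cdot,\cdot,\xi')\|_{\rm op}\le C\sqrt{\log k}
$$

with probability at least $1/2$. For any fixed $\delta>0$, the independent event $\xi_0\ge C\delta^{-1}\sqrt{\log k}$ has probability $k^{-O(1)}$.

On both events, $\xi_0^{-1}\tilde N(\cdot,\cdot,\xi)$ is within $\delta+o(1)$ of $x_iy_i^T$ in operator norm. Its top left singular vector is then within $O(\delta)$ of $\pm x_i$. Reshape that vector as a matrix with $m$ rows, and take the top left singular vector again. The result $v$ is within $O(\delta)$ of $\pm a_i^1$.

Pad $v$ with zeros. Then

$$
|\langle v,\bar u_i\rangle|\ge(1-O(\delta))\sqrt{m/k},\qquad\max_{j\ne i}|\langle v,\bar u_j\rangle|\le O(\delta)+o(1).
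$$

For small constant $\delta$, this meets the hypothesis of Lemma 4 with a constant $\theta$. Polynomially many draws of $\xi$ in each repetition supply such a vector for every source, except with probability $e^{-k}$. Lemma 4 completes the proof. ∎

*Proof of Corollary 6.* The experiment depends on $G$ only through its values at $k^{O(1)}$ independent uniform points: the sources and the queries. These points are incoherent with high probability. For a large fixed $d$, their $\kappa$-Gram matrix therefore dominates $(c_d/2)I$.

Given the hidden layers, the values of the finite network at these points are Gaussian. By [10], their covariance agrees entrywise with the limiting one to any prescribed inverse polynomial accuracy, provided $C$ is large enough. The two joint laws are then $o(1)$ apart in total variation. ∎

### A.6 Proof of Proposition 1

Suppose $\beta>1$, and pass to the tensor model. Collect all $v\in\{\pm1\}^k$ with $Y_{4p+1}(\bar v^{\otimes(4p+1)})\ge0.99$. Except with probability $e^{-k}$, the noise is uniformly $O(\tau\sqrt k)=o(1)$.

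By (3), every source is collected, and every collected $v$ satisfies $|\langle\bar v,\bar u_i\rangle|\ge0.99$ for some $i$. By incoherence, its correlations with the other sources are at most $0.16$ in magnitude. Keep a maximal subfamily with pairwise correlations at most $1/2$ in magnitude. This has one member per source, and Lemma 4 applies.

Now suppose $\beta<1$ in the noisy model, and reveal $G,u_2,\dots,u_s$. The conditional mutual information between $u_1$ and $b$ is at most

$$
\mathbb E\|G(u_1)\|^2/(2\sigma^2)=n/(2\sigma^2)=o(k).
$$

By Fano's inequality, a list of $s$ codes contains $u_1$ with probability at most $(o(k)+\log2)/(k\log2-\log s)=o(1)$. ∎

## B Proofs for §4

### B.1 Proof of Lemma 7

**The coefficient bound.** Give complex functions on the cube the norm $\|h\|=\sum_f|h_f|$. This norm is submultiplicative. On mean-zero functions with $\|h\|\le1/2$, the map

$$
R(h)=e^h/\mathbb Ee^h-1-h
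$$

is holomorphic and bounded by an absolute constant. It vanishes to second order at zero. By Cauchy's estimates, it is $1/2$-Lipschitz on $\|h\|\le2c$, for an absolute $c\in(0,1/8)$.

Let $\Pi$ retain the low coefficients. The definition of $z$ reads $h=z-\Pi R(h)$. For $\|z\|\le c$, the contraction principle gives a unique solution with $\|h\|\le2c$. It is holomorphic in $z$, and $|\Psi(z)|\le\|h+R(h)\|\le1$. Apply Cauchy's estimate with radius $c/|\gamma|$ in each variable occurring in $\gamma$. This gives $|\psi_\gamma|\le(|\gamma|/c)^{|\gamma|}$.

The iteration also shows that if $z$ is supported on an $\mathbb F_2$-subspace of sets, then so is $h$. In what follows, $z$ is small and real.

**Property 1.** Replacing $u_a$ by $-u_a$ changes the sign of $z_f$ exactly when $a\in f$. It changes the sign of $M_g$ exactly when $a\in g$. Compare coefficients.

**Property 2.** Split $[k]=I\sqcup J$, with $g\subseteq I$. Suppose $z=z^I+z^J$, where $z^I$ is supported on subsets of $I$, and $z^J$ on high subsets of $J$. Let $h^I,h^J$ be the corresponding solutions.

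The law proportional to $\exp(h^I+h^J)$ is a product over $I$ and $J$. All low moments of the second factor vanish, so every low moment involving an element of $J$ vanishes. Thus $h^I+h^J$ is the solution for $z$. It follows that $\Psi(z)=\Psi(z^I)$, which excludes the monomials in question.

**Property 3.** Let $H$ be a subspace containing $g$, and let $f$ have Hamming distance greater than $t$ from $H$. If $h$ is supported on $H$, then

$$
e^{h+xu^f}=e^h\cosh x+u^fe^h\sinh x .
$$

The second term is supported on $f+H$. This coset contains neither $g$ nor any set of size at most $t$. Adding $xu^f$ therefore changes only the coordinate $z_f$, and leaves $M_g$ fixed.

**Property 4.** Let $t=2$ and $a\notin g$. Set $z_f=0$ for the high sets containing $a$, and multiply $z_f$ by $x$ for the low sets containing $a$. Call the result $z(x)$.

Its solution has the form $h=h'+u_a\ell$, where $h'$ and $\ell$ do not involve $u_a$, and $\ell$ is affine. At $x=0$ we have $\ell=0$, so $\ell=O(x)$. Summing out $u_a$ gives a law proportional to

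$$
\exp(h'+\log\cosh\ell)=\exp\big(h'+\ell^2/2+O(x^4)\big).
$$

Since $\ell^2$ has degree at most two, adding it changes no high coefficient. Hence $h'+\ell^2/2$, with its constant term removed, has mixed coordinates $z(0)+O(x^4)$. Its moment $M_g$ differs from $M_g(h)$ by $O(x^4)$. Therefore

$$
\Psi(z(x))=\Psi(z(0))+O(x^4).
$$

The coefficient of $x^2$ vanishes identically in $z$, which is the assertion. ∎

### B.2 Proof of Lemma 8

The argument is the duality behind Bhattacharyya's variance bounds [5], applied to the hidden variables. Condition on $G$. Then $b$ is an affine function of

$$
X=\Big((S_f)_{f\text{ low}},\ \sum_{f\text{ high}}\sqrt{w_f}\,S_fW_f+\sigma\eta\Big).
$$

Tilt the joint law of the codes and noise by $e^{\langle\xi,X\rangle}$, where $\xi=((h_f)_{f\text{ low}},\vartheta)$. For high $f$, set $h_f=\sqrt{w_f}\langle W_f,\vartheta\rangle$. Under the tilted law, the codes are independent with law proportional to $e^h$. Independently, $\eta\sim\mathcal N(\sigma\vartheta,I)$.

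The first factor of $A_\gamma$ then has mean $\prod_rM_{e_r}(h)$. A Wick product of linear forms has, under a shift, mean equal to the product of the shifted means. So the second factor has mean $\prod_rh_{f_r}$. Thus $\mathbb E_\xi A_\gamma=z^\gamma$.

Since $\mathbb E_\xi S_g=s\Psi(z)$, we obtain

$$
\mathbb E\big[(A-S_g)e^{\langle\xi,X\rangle}\big]=O(\|\xi\|^{D+1}).
$$

Differentiating at zero shows that $A-S_g$ is orthogonal to all polynomials in $X$ of degree at most $D$. Consequently,

$$
\mathbb E(F(b)-S_g)^2=s-2\mathbb E[F(b)A]+\mathbb EF(b)^2\ge s-\mathbb EA^2 .
$$

Average over $G$. ∎

### B.3 Proof of Theorem 9

**Parameters.** Put $\Lambda=n/\sigma^2=k^{\beta+o(1)}$ and $\zeta=\sqrt n/\sigma^2$. As $\beta-\alpha<1/2$ and the model is noisy, $\zeta\le k^{1/4+o(1)}$. Choose $t$ and $\rho$ as follows.

- If $\alpha>1$, take $t=\lceil2\alpha\rceil-1$ and $\rho=k$.
- If $2/3<\alpha\le1$, take $t=2$ and $\rho=k^r$, where $\max\{2/3,2\beta/3\}<r<\alpha$.

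In both cases $k^{2/3}\le\rho\le k$. For some $\varepsilon\in(0,1/2)$,

$$
s^{-1/t}\le k^{-\varepsilon}\rho^{-1/2},\qquad
\Lambda^{1/(t+1)}\le k^{-\varepsilon}\rho^{1/2},\qquad
s\rho^{-q/2}\le1. \tag{9}
$$

Let $\delta=\varepsilon/20$ and $D=\lfloor k^\delta\rfloor$. By Lemma 8, it suffices to show that $\mathbb EA^2/s\le k^{-\delta}$.

**Second moments.** We have $\mathbb EA_\gamma A_{\gamma'}=0$ unless three conditions hold:

- The low parts of $\gamma,\gamma'$ coincide, by orthogonality of characters.
- Their high parts have the same size, by orthogonality of Wick products of different degrees.
- Their high parts agree modulo two, by symmetry of the $W_f$.

Suppose these hold. Let $j$ and $l$ be the numbers of low and high members. Write the high parts as $\nu+2\pi$ and $\nu+2\pi'$, where $\nu$ is their intersection as multisets. Then $|\pi|=|\pi'|$.

The low factor has second moment at most $j!(s-j)!/s!\le j!(2/s)^j$. Apart from their scalar coefficients, the Wick products have conditional inner product

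$$
\sum_{\text{permutations }\phi}\ \prod_{r=1}^l\langle W_{f_r},W_{f'_{\phi(r)}}\rangle .
$$

Average one term over the $W_f$, using the Gaussian pairing formula. There are at most $(2l)^l$ pairings. Each arranges the $l$ inner products into cycles, and contributes either zero or $n^{\#\text{cycles}}$. A cycle of length one requires $f_r=f'_{\phi(r)}$, so there are at most $|\nu|$ such cycles. The total number of cycles is thus at most $(l+|\nu|)/2=|\nu|+|\pi|$.

Call the low members and the members of $\nu$ *shared*. Call the members of $\pi$ and $\pi'$ *private*. There are $j+l\le D$ of these in all. By Lemma 7, the coefficients $\psi_\gamma\psi_{\gamma'}$ and the combinatorial factors above contribute at most $(CD^4)^{j+l}\le D^{5(j+l)}$. Therefore

$$
\frac{\mathbb EA^2}{s}\le s\sum\ \prod_{f\text{ low}}\frac{D^5}{s}\ \prod_{f\in\nu}D^5\Lambda w_f\ \prod_{f\text{ private}}D^5\zeta w_f , \tag{10}
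$$

where the sum is over configurations with $\psi_\gamma\psi_{\gamma'}\ne0$.

**Large sets.** Consider configurations having a member $f$ with $|f|>D^2$. Summing over the members different from $f$, and over the multiplicities of $f$, costs $k^{O(D)}$. This uses $\sum w_e=1$ and the fact that there are $k^{O(1)}$ low sets.

Given those members, Property 3 leaves at most $2^D(k+1)^t$ choices for $f$. Each has $w_f\le2^{-(D^2-1)/2}$, by (2). These configurations contribute $k^{O(D)}2^{-D^2/2}=o(1/k)$ to (10).

From now on, all members have size at most $D^2$. Their union with $g$ has size at most $2D^3$.

**Private sets.** Fix the shared sets. When $\alpha\le1$, call an element outside $g$ *exceptional* if it lies in exactly two shared sets, both low. When $\alpha>1$, call no element exceptional. Let $B$ be the number of exceptional elements. By Property 4, each lies in a private set.

By Property 2, applied to $\gamma$ and to $\gamma'$, the private sets can be ordered so that each meets the union of $g$, the shared sets and the earlier private sets. Let $J_r\ne\emptyset$ be this intersection for the $r$th private set. Then $\sum_r|J_r|\ge B$, so

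$$
1\le(\rho/k)^B\prod_r(k/\rho)^{|J_r|}.
$$

Insert this bound and sum over the private sets one at a time. There are at most $(2D^3)^i$ possible intersections of size $i$. By (2), the sets containing a given one have total weight at most $(D^2/k)^i$. Allowing a factor of two for the choice between $\pi$ and $\pi'$, each private set contributes at most

$$
2D^5\zeta\sum_{i\ge1}(2D^5/\rho)^i\le8D^{10}\zeta/\rho\le\tfrac12 .
$$

The entire sum over private sets is therefore at most $2(\rho/k)^B$.

**Shared sets.** Call an occurrence of an element in a shared set a *slot*. Suppose there are $N$ slots. Property 1 gives $q\le N\le D^3$.

Describe the shared sets by their sizes, by which slots hold which elements of $g$, and by which of the other slots hold equal elements. There are at most $2^N(N+q)^N\le(4D^3)^N$ such descriptions. It remains to choose the elements outside $g$, with at most $k$ choices for each.

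Distribute the weights in (10) among the slots. A low set has at most $t$ elements, and a high set has at least $t+1$. So (2) and (9) give

$$
\frac{D^5}s\le\big(D^7k^{-\varepsilon}\rho^{-1/2}\big)^{|f|}\quad(f\text{ low}),\qquad
D^5\Lambda w_f\le\big(D^7k^{-\varepsilon}\rho^{1/2}/k\big)^{|f|}\quad(f\text{ high}).
$$

Set aside the factor $D^7k^{-\varepsilon}$ from every slot. A low slot is left with weight $\rho^{-1/2}$, and a high slot with weight $\rho^{1/2}/k\le\rho^{-1/2}$.

Private sets occur in pairs, so Property 1 holds for the shared sets alone. Each element of $g$ thus occupies a slot, and contributes at most $\rho^{-1/2}$. Each other element occupies an even number of slots. Including its $k$ choices, it contributes:

- at most $k\cdot(\rho^{1/2}/k)\cdot\rho^{-1/2}=1$, if it occupies a high slot;
- at most $k\rho^{-2}\le1$, if it occupies at least four slots;
- exactly $k/\rho$, if it occupies just two slots, both low.

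In the last case, either $\rho=k$ or the element is exceptional. These factors are therefore cancelled by $(\rho/k)^B$. Altogether,

$$
\frac{\mathbb EA^2}s\le o(1/k)+2s\rho^{-q/2}\sum_{N\ge1}\big(4D^{10}k^{-\varepsilon}\big)^N=O(k^{-\varepsilon/2})\le k^{-\delta}.
$$

This proves the theorem. ∎
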